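\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\scriptscriptstyle\mathrm{T}}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
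\newcommand{\bV}{\mathbf{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\bf The Minimax Risk of Enveloped Huber Regression\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enveloped Huber regression was designed to keep the efficiency gain of the predictor envelope when the errors have heavy tails. Its theory compares particular estimators in fixed dimension and leaves open how well any method can do. We answer this question for normal predictors whose number is proportional to the sample size. We find the limiting minimax prediction risk, including its constant, for a general spectrum, any envelope dimension and essentially any error distribution. No moments are required, and the error distribution may change with the regression function. The limit is the risk for normal errors at an effective error variance, which is found by minimizing an explicit function of one variable. If the minimizer is not unique, the extreme minimizers bracket the risk. For independent non-normal errors, the effective variance lies strictly between the inverse Fisher information and the variance. We also construct an estimator that alternates two small least squares problems and uses neither the envelope dimension nor the error distribution. It attains the minimax risk for all independent log-concave, Student $t$ and stable errors.

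\vskip10pt
\noindent{\bf Keywords:} Adaptive estimation; Envelope model; Heavy tails; Huber regression; Minimax risk; Proportional asymptotics
\end{abstract}

\section{Introduction}

The envelope model of \citet{CLC} reduces estimation variance by tying the regression coefficients to a reducing subspace of a covariance matrix. \citet{CHS} applied it to the predictors and identified it as the population model behind partial least squares, whose rates in high dimensions were obtained by \citet{CF}. These methods rest on least squares or the normal likelihood. \citet{ZCZ} asked whether they remain the best choice under heavy-tailed errors, and proposed enveloped Huber regression (EHR). They showed that EHR improves on the regression estimator of \citet{Huber}, and that its asymptotic covariance has the normal-theory form with the error variance replaced by a ``Huber factor.'' This compares particular estimators when the number $p$ of predictors is fixed. It does not identify the best attainable accuracy, and it does not reach problems with many immaterial directions, where envelopes have the most to offer.

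When $p$ is proportional to the sample size $n$, exact risks are known for robust M-estimators \citep{EK,DM,ZVZ}, and the best convex loss was found by \citet{Bean}. Optimality among all procedures is known for an identity covariance matrix, from \citet{Dicker} for normal errors and from \citet{BKMMZ} for general ones. For a general covariance matrix, \citet{LGH} showed how to attain the risk of the best linear spectral filter. None of these results gives a lower bound for the envelope model. In that model the covariance matrix is unknown and is linked to the coefficients, so the predictors carry information about the coefficients before any response is seen.

In this paper we determine the minimax prediction risk of the envelope model in the proportional regime, for essentially arbitrary errors (Theorem~\ref{t1}). The answer separates into two parts. The spectrum and the envelope determine a curve $G$, which gives the minimax risk for normal errors. The error distribution then selects a point on this curve. Thus the substitution of one number for the error variance, which \citet{ZCZ} observed for their estimator, holds for the optimal risk as well. The number is not the classical one, and it depends on the risk itself. We also give an estimator that needs no optimization over subspaces and no choice of envelope dimension. It attains the minimax risk for a wide class of errors, including the Laplace, Student $t$ and Cauchy, without knowing their distribution (Theorem~\ref{t2}).

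The lower bound has two main ingredients. The first shows that the information in the predictors about the regression function is asymptotically that of a normal prior, diagonal in the sample principal components. The second computes the information in the responses under such a prior. Formulas of the second kind were predicted by the replica method \citep{TUK,Kab}, and were proved for special matrix ensembles by \citet{BMMK} and at high temperature by \citet{LFSW}. We need a version free of these restrictions and prove it here. The proof borrows the idea of changing one observation at a time from \citet{RP}, and that of working at an extremal point of a Hamilton--Jacobi equation from \citet{Mourrat}. Our estimator is a data-driven form of orthogonal, or vector, approximate message passing \citep{MP,RSF}. Its closest relative is the algorithm of \citet{DLM} for spiked matrices, which uses known distributions and is optimal within a class of iterative methods.

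Section 2 states the model and the minimax problem. Section 3 defines the estimator. Section 4 contains the main results, and Section 5 works out an example. All proofs are in the Appendix.

\section{The Model}

\subsection{Notation}

The rows of $\bX\in\R^{n\times p}$ are the predictors $\bx_1,\dots,\bx_n$, and $\by\in\R^n$ contains the responses. Put $\bS=\bX^\tp\bX/n$ and $\bK=\bX\bX^\tp/n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors coordinatewise and on symmetric matrices through their eigenvalues. Mutual information, entropy and Kullback--Leibler divergence are denoted by $I$, $H$ and $\KL$. The letter $Z$ stands for a standard normal variable independent of everything else, and $C$ for constants that do not depend on $n$.

\subsection{Enveloped Huber regression}

Let $\psi(e)=\max\{-k,\min(e,k)\}$ be Huber's score. The observations are independent copies of $(\bx,y)$, where
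\begin{equation}\label{model}
y=\bx^\tp\beta+\epsilon,\qquad \bx\sim N(0,\Sigma),\qquad
\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^\tp+\Gamma_0\Omega_0\Gamma_0^\tp .
\end{equation}
Here $O=(\Gamma,\Gamma_0)$ is an orthogonal matrix and $\Gamma$ has $u$ columns. We allow $u$ to vary with $n$ in any way. In particular $u=p$ is allowed, so every pair $(\Sigma,\beta)$ has this form. We write $s=\bx^\tp\beta$ and $\bs=\bX\beta$.

The EHR model identifies $\beta$ by the condition $\E[\psi(\epsilon)\mid\bx]=0$. For normal predictors and independent errors, Corollary 2 of \citet{ZCZ} shows that the errors enter the fixed-$p$ asymptotic covariance of EHR only through the Huber factor $\E\psi^2(\epsilon)/\{\E\psi'(\epsilon)\}^2$.

\subsection{The minimax problem}

Fix $u$, $\eta$, $\Omega$, $\Omega_0$ and the error distribution, and let only the orientation $O$ be unknown. For a new predictor $\bx_0$, define
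\begin{equation}\label{risk}
\cR_n=\inf_{\hat s}\ \sup_{O}\ \E\{\hat s(\bx_0,\bX,\by)-\bx_0^\tp\beta\}^2 .
\end{equation}
The infimum is over all measurable rules, which may use the fixed quantities. For $\hat s=\bx_0^\tp\hat\beta$ the risk is the mean of $(\hat\beta-\beta)^\tp\Sigma(\hat\beta-\beta)$.

A method that commutes with rotations of the predictors has the same risk at every $O$. Therefore $\cR_n$ bounds its risk from below at every single parameter value. Such methods include Huber regression, ridge regression, principal component regression, partial least squares and the envelope estimators, with any tuning by cross validation.

\section{Estimation}

A \emph{score space} is a finite-dimensional linear space $\cS$ of bounded, continuous, piecewise linear functions with finitely many knots, which contains a nonconstant monotone function. One example is the span of $\psi$. Another is the space $\cS_L$ of continuous functions that are linear between consecutive points of $2^{-L}\mathbb Z\cap[-L,L]$ and constant on either side of $[-L,L]$. It is spanned by the constants and by translates of a Huber score.

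Choose a score space $\cS$ and a degree $L$. Start from the fitted values $\bff^0=0$, and repeat the following steps for $t=0,1,\dots$.
\begin{enumerate}
\item With $\be=\by-\bff^t$, let $\phi_t$ minimize $\sum_i\phi(e_i)^2$ over $\phi\in\cS$ subject to $\sum_i\phi'(e_i)=n$.
\item Form the pseudo-responses $\tilde\by^t=\bff^t+\phi_t(\be)$.
\item Let $a_t$ minimize $\|a(\bK)\tilde\by^t\|^2$ over polynomials of degree at most $L$ subject to $\tr a(\bK)=n$. Set $\bff^{t+1}=\tilde\by^t-a_t(\bK)\tilde\by^t$.
\end{enumerate}
With $\hat\lambda_1,\dots,\hat\lambda_n$ the eigenvalues of $\bK$, the estimator is
\begin{equation}\label{est}
\hat\beta^{t+1}=\frac1n\bX^\tp q_t(\bK)\tilde\by^t,\qquad
q_t(x)=-\frac1n\sum_{j=1}^n\frac{a_t(x)-a_t(\hat\lambda_j)}{x-\hat\lambda_j}.
\end{equation}

Steps 1 and 3 are least squares problems with one linear constraint. They have unique solutions with probability tending to one, and we set the estimator to zero otherwise. Step 1 minimizes the empirical Huber factor, which is the score estimation principle of \citet{Cox}. Step 3 minimizes a form of generalized cross validation and is closely related to the leave-one-out criterion of \citet{LGH}. Since $q_t$ is a polynomial, \eqref{est} lies in the Krylov space that partial least squares would use for the pseudo-responses.

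\section{Asymptotic Theory}

Let $(\lambda_j,v_j)$ be the eigenpairs of $\Sigma$. We impose the following conditions.
\begin{itemize}
\item[(i)] $p/n\to\gamma\in(0,\infty)$, all $\lambda_j$ lie in a fixed interval $[1/C_0,C_0]$, and $\beta^\tp\Sigma\beta=b$ for a fixed $b>0$.
\item[(ii)] The measures $p^{-1}\sum_j\delta_{\lambda_j}$ and $\sum_j\lambda_j(v_j^\tp\beta)^2\delta_{\lambda_j}$ converge weakly to $F$ and $F_\beta$.
\item[(iii)] The conditional law of $\epsilon$ given $\bx$ depends only on $s$ and does not change with $n$. Moreover $I(s;y)<\infty$ and $\E[s\psi(y)]>0$.
\end{itemize}
Condition (iii) is mild. The information is finite if $\epsilon=\sigma(s)\tilde\epsilon$, where $\E|\log\sigma(s)|<\infty$ and $\tilde\epsilon$ is independent of $\bx$, has finite differential entropy and satisfies $\E\log(1+|\tilde\epsilon|)<\infty$. This covers the six homoscedastic error distributions used by \citet{ZCZ}. The last requirement holds whenever $s$ is the unique root of $q\mapsto\E[\psi(y-q)\mid\bx]$, because $\E[\psi(y)\mid s]$ then has the sign of $s$. It also holds for every error independent of $\bx$, because $\E[\psi(y)\mid s]$ is then nondecreasing and nonconstant.

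We first describe the contribution of the predictors. For $z$ in the upper half plane, the equation
\begin{equation}\label{mp}
z=-\frac1m+\gamma\int\frac{\lambda}{1+\lambda m}\,dF(\lambda)
\end{equation}
has a unique solution $m(z)$ in the upper half plane. It is the Stieltjes transform of the limiting spectral distribution $\mu$ of $\bK$ \citep{SB}. It extends continuously to real $x\ne0$, and $\mu$ consists of an atom $(1-\gamma)_+$ at zero and the density $\pi^{-1}\operatorname{Im}m(x)$ \citep{SC}. Put
\begin{equation}\label{dfun}
d(x)=\int\frac{dF_\beta(\lambda)}{|1+\lambda m(x)|^2}\quad\text{if }x>0\text{ and }\operatorname{Im}m(x)>0,
\end{equation}
and $d(x)=0$ otherwise. This is the signal variance per sample principal component at eigenvalue $x$; compare the eigenvector overlaps of \citet{LP}. Let $D$ have the law of $d(x)$ for $x\sim\mu$, and define
\begin{equation}\label{G}
G(\tau)=\frac{\E[D/(1+\tau D)]}{\E[1/(1+\tau D)]},\qquad \tau\ge0 .
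\end{equation}
Differentiation shows that $G$ is nonincreasing, and strictly decreasing unless $D$ is constant.

Next we describe the contribution of the errors. For $0\le r\le b$, write $s=w+\sqrt r Z$ with $w\sim N(0,b-r)$. One can think of $w$ as a prediction of $s$ with risk $r$. Put $\iota(r)=I(s;y\mid w)$ and, for $r>0$,
\[
M(r)=\E\,\var(s\mid y,w),\qquad T(r)=\frac1{M(r)}-\frac1r .
\]
Thus $T(r)$ is the precision that one response adds to such a prediction. The two contributions are combined in
\begin{equation}\label{Q}
Q(\tau)=\tfrac12\E\log(1+\tau D)+c(\tau),\qquad
c(\tau)=\max_{0\le r\le b}\bigl\{\iota(r)-\tfrac12\log(1+\tau r)\bigr\}.
\end{equation}

\begin{theorem}\label{t1}
Assume (i)--(iii), and let $\tau_-$ and $\tau_+$ be the smallest and largest minimizers of $Q$ on $[0,\infty)$. Then
\[
G(\tau_+)\le\liminf_{n\to\infty}\cR_n\le\limsup_{n\to\infty}\cR_n\le G(\tau_-).
\]
In particular, if $Q$ has a unique minimizer $\tau^*$, then $\cR_n\to G(\tau^*)$.
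\end{theorem}

The next proposition locates the minimizers. Recall that $\epsilon$ is \emph{self-decomposable} if, for every $\alpha\in(0,1)$, it has the law of $\alpha\epsilon$ plus an independent variable. Stable laws have this property, and so do the Student $t$ laws \citep{Halgreen}.

\begin{proposition}\label{p1}
Assume (i)--(iii).
\begin{itemize}
\item[(a)] The minimizers of $Q$ form a nonempty compact subset of $(0,\infty)$. Each satisfies $0<G(\tau)<b$ and
\begin{equation}\label{fp}
\tau=T(G(\tau)).
\end{equation}
\item[(b)] Let $\epsilon$ be independent of $\bx$, and let $J(r)$ be the Fisher information for location of $\epsilon+\sqrt rZ$. Then $1/T(r)=1/J(r)-r$. If $\epsilon$ is not normal, every minimizer satisfies
\[
1/J(0)<1/\tau<\var(\epsilon),
\]
where $J(0)$ and $\var(\epsilon)$ may be infinite.
\item[(c)] If $\epsilon$ is independent of $\bx$ and is log-concave or self-decomposable, then \eqref{fp} has exactly one solution.
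\end{itemize}
\end{proposition}

\begin{remark}\rm
For $N(0,\sigma^2)$ errors $T\equiv1/\sigma^2$, so $G(1/\sigma^2)$ is the minimax risk for normal errors. Theorem~\ref{t1} says that any other error distribution acts like a normal one with variance $1/\tau^*$. For independent errors, \eqref{fp} reads
\[
\frac1{\tau^*}=\frac1{J(r^*)}-r^*,\qquad r^*=G(\tau^*).
\]
Here $1/J(r^*)$ is the smallest Huber factor, over all scores, of the prediction residual $\epsilon+\sqrt{r^*}Z$. By part (b), the classical information bound $1/J(0)$ is never the correct effective variance for a non-normal error.
\end{remark}

We now turn to the estimator. Given $\cS$ and $L$, set $r_0=b$ and
\begin{align}
v_t&=\min\bigl\{\E\phi^2(\epsilon+\sqrt{r_t}Z):\ \phi\in\cS,\ \E\phi'(\epsilon+\sqrt{r_t}Z)=1\bigr\}-r_t,\label{se1}\\
r_{t+1}&=\min\Bigl\{\int a^2\,d\nu+v_t\int(a-1)^2\,d\mu:\ \deg a\le L,\ \int a\,d\mu=1\Bigr\}.\label{se2}
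\end{align}
Here $\nu$ is the measure of mass $b$ with Stieltjes transform $\int m(z)\{1+\lambda m(z)\}^{-1}dF_\beta(\lambda)$.

\begin{theorem}\label{t2}
Assume (i)--(iii), and let $\epsilon$ be independent of $\bx$.
\begin{itemize}
\item[(a)] For fixed $\cS$, $L$ and $t\ge1$, we have $(\hat\beta^t-\beta)^\tp\Sigma(\hat\beta^t-\beta)\to r_t$ in probability.
\item[(b)] With $\cS=\cS_L$, we have $\lim_{t\to\infty}\lim_{L\to\infty}r_t=G(\tau^\circ)$, where $\tau^\circ$ is the smallest solution of \eqref{fp}.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c1}
Assume (i)--(iii), and let $\epsilon$ be independent of $\bx$ and log-concave or self-decomposable. Then $\cR_n\to G(\tau^*)$, where $\tau^*$ is the solution of \eqref{fp}. The estimator \eqref{est} with $\cS=\cS_L$ attains this limit as $n$, then $L$, then $t$ tend to infinity.
\end{corollary}

The estimator uses none of $u$, $\eta$, $\Omega$, $\Omega_0$ or the error law, while the rules in \eqref{risk} may use all of them. Under the conditions of Corollary~\ref{c1}, this knowledge therefore has no first-order value. The convergence in Theorem~\ref{t2}(a) also holds in mean if $\hat\beta^t$ is reset to zero whenever its norm exceeds a large constant. Taking $\cS$ to be the span of $\psi$ gives the exact risk of the procedure with Huber's original score.

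\begin{corollary}\label{c2}
Assume (i)--(iii), and let $\epsilon$ be independent of $\bx$ with mean zero and variance $\sigma^2<\infty$. Every estimator that is linear in $\by$ given $\bX$ has maximum risk at least $G(1/\sigma^2)-o(1)$. If $\epsilon$ is not normal and $D$ is not constant, then $G(1/\sigma^2)>\limsup\cR_n$.
\end{corollary}

\begin{remark}\rm
The results have three limitations. The predictors are normal. The error law may depend on $\bx$ only through $\bx^\tp\beta$, which excludes scale functions such as the $x_1+x_{12}$ used by \citet{ZCZ}. Finally, for dependent errors, or when $\tau^\circ$ does not minimize $Q$, the upper bound in Theorem~\ref{t1} comes from a Bayes rule, and we do not claim that this rule can be computed efficiently.
\end{remark}

\section{An Example}

Let $\Omega_0=\bI_{p-u}$, as in the simulations of \citet{ZCZ}. Let $u$, $\eta$ and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_u)$ be fixed, and put $b_j=\omega_j\eta_j^2$. Equation \eqref{mp} becomes $xm^2+(x+1-\gamma)m+1=0$. For $(1-\sqrt\gamma)^2<x<(1+\sqrt\gamma)^2$ it gives $|m|^2=1/x$ and $2\operatorname{Re}m=-(x+1-\gamma)/x$. Hence
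\[
d(x)=\sum_{j=1}^u\frac{b_j\,x}{\omega_j(\omega_j-1+\gamma)-(\omega_j-1)x},
\]
and $G$ is a ratio of integrals of rational functions against the Marchenko--Pastur law.

Suppose that no $\omega_j$ equals one, and that the errors are independent of $\bx$ with $J(0)<\infty$. As $\gamma\to0$, the continuous part of $\mu$ has mass $\gamma$, and on it $d$ converges uniformly to $d_0=\sum_jb_j/(\omega_j-1)^2$. Thus $G(\tau)\sim\gamma d_0/(1+\tau d_0)$ uniformly in $\tau$, and every solution of \eqref{fp} tends to $J(0)$. Both bounds in Theorem~\ref{t1} are then asymptotic to
\[
\frac{\gamma d_0}{1+J(0)d_0}.
\]
For comparison, the asymptotic covariance in Corollary 2 of \citet{ZCZ} corresponds to the prediction risk $n^{-1}\{uv+(p-u)d_0/(1+d_0/v)\}$, where $v$ is the Huber factor. Its leading term, with the best possible score, is therefore the first-order approximation in $\gamma$ to the minimax risk.

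\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

A \emph{channel} is a conditional law of an output $y$, with values in a standard Borel space, given a real input $s$. It acts independently on the coordinates of a vector. Given the inputs, the outputs are independent of all other variables. The functions $\iota$, $M$, $T$, $c$ and $Q$ make sense for any channel with $I(s;y)<\infty$ when $s\sim N(0,b)$. We write $h_\tau(r)=r/(1+\tau r)$, and $\cA(\tau)$ for the set of maximizers in the definition of $c(\tau)$.

We often use the following identities \citep{GSV,PP}. Let $\bz=\sqrt\tau\bs+\zeta$, where $\bs$ has finite moments and $\zeta$ is standard normal and independent of $(\bs,W)$. With $\bC=\mathrm{cov}(\bs\mid\bz,W)$,
\begin{equation}\label{immse}
\partial_\tau I(\bs;\bz\mid W)=\tfrac12\E\tr\bC,\qquad \partial_\tau\E\tr\bC=-\E\|\bC\|_F^2 .
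\end{equation}

\begin{lemma}\label{l1}
Let $I(s;y)<\infty$. Then $\iota$ is continuous and nondecreasing on $[0,b]$, and $T$ is finite, nonnegative, continuous and nonincreasing on $(0,b]$. If $T$ is constant near $r$, then $\var(s\mid y,w)$ is almost surely constant at that $r$. The set $\cA(\tau)$ is a closed interval, and $r\in(0,b)$ belongs to it if and only if $T(r)=\tau$. The one-sided derivatives of $c$ are
\begin{equation}\label{dan}
c'_+(\tau)=-\tfrac12h_\tau(\min\cA(\tau)),\qquad c'_-(\tau)=-\tfrac12h_\tau(\max\cA(\tau)).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1}]
We have $\iota(r)=I(s;y)-I(w;y)$. This is finite, and it tends to zero as $r\to0$ by lower semicontinuity of mutual information. Finiteness implies $M(r)>0$, and clearly $M(r)\le r$.

Observing $w$ is equivalent to observing $s$ in normal noise of precision $\kappa=1/r-1/b$. By \eqref{immse},
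\[
\frac{d}{d\kappa}\frac1M=\frac{\E[\var(s\mid y,w)^2]}{M^2}\ge1,
\]
with equality only if the conditional variance is constant. This proves the claims about $T$. Applying \eqref{immse} to $\iota(r)=I(s;y)+I(s;w\mid y)-\frac12\log(b/r)$ gives
\[
\iota'(r)=\frac{r-M(r)}{2r^2}=\frac{T(r)}{2\{1+rT(r)\}}.
\]
So the derivative of $\iota(r)-\frac12\log(1+\tau r)$ has the sign of $T(r)-\tau$, which gives the description of $\cA(\tau)$. Formula \eqref{dan} is Danskin's rule for differentiating a maximum.
\end{proof}

Let $\nu_n$ be the measure defined by $\int g\,d\nu_n=\bs^\tp g(\bK)\bs/n$. By the standard tail bound for the norm of a normal matrix, all moments of $\|\bK\|$ are bounded. There is also a constant $C_1$ such that $\|\bK\|\le C_1-1$ except with exponentially small probability.

\begin{lemma}\label{l2}
Under (i) and (ii), $\nu_n\to\nu$ weakly in probability, and $d$ is the density with respect to $\mu$ of the absolutely continuous part of $\nu$. Moreover $0<\E D\le b$, $D$ is not identically $b$, and the law of $D$ is weakly continuous in $\gamma$.
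\end{lemma}

\begin{proof}[Proof of Lemma \ref{l2}]
For nonreal $z$ we have $\beta^\tp(\bS-z)^{-1}\beta+z^{-1}\beta^\tp(\bI+m(z)\Sigma)^{-1}\beta\to0$ almost surely \citep{RM}. The Stieltjes transform of $\nu_n$ is $\beta^\tp\bS(\bS-z)^{-1}\beta$, so $\nu_n\to\nu$. Since $\nu_n([0,x])\le x\|\beta\|^2$, the limit has no atom at zero. The identity $\operatorname{Im}\{m/(1+\lambda m)\}=\operatorname{Im}m/|1+\lambda m|^2$ and Stieltjes inversion identify $d$. Hence $0<\E D\le b$.

Expanding the transform of $\nu$ at infinity gives $\int x\,d\nu=b\int x\,d\mu+\int\lambda\,dF_\beta$. Thus $\nu\ne b\mu$, and $D$ is not identically $b$.

Finally, fix $x>0$ with $\operatorname{Im}m(x)>0$, and a small disc around $m(x)$ in the upper half plane. By Rouch\'e's theorem, \eqref{mp} with $\gamma'$ in place of $\gamma$ has a root in this disc for all $(\gamma',z)$ near $(\gamma,x)$. If $\operatorname{Im}z>0$, that root is $m_{\gamma'}(z)$. Letting $z\to x$ shows that $m_{\gamma'}(x)\to m(x)$ as $\gamma'\to\gamma$. So $d$ and the density of $\mu$ converge at every such $x$. The atom at zero converges too, and Scheff\'e's lemma completes the proof.
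\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
(a) The function $Q$ is continuous. It tends to infinity because $c\ge0$ and $\E D>0$. Condition (iii) implies that $\E[s\mid y]$ is not identically zero, so $T(b)>0$. For $0<\tau<T(b)$ we have $\cA(\tau)=\{b\}$. Jensen's inequality and Lemma~\ref{l2} then give
\[
2Q(\tau)-2Q(0)=\E\log(1+\tau D)-\log(1+\tau b)<0 .
\]
Hence every minimizer $\tau$ is positive. Since $h_\tau(G(\tau))=\E h_\tau(D)$, the same reasoning gives $0<G(\tau)<b$. The first term of $Q$ has derivative $\frac12h_\tau(G(\tau))$. By \eqref{dan}, the inequalities $Q'_-\le0\le Q'_+$ say that $G(\tau)\in\cA(\tau)$. This is \eqref{fp}.

(b) Let $g_r$ be the density of $\epsilon+\sqrt rZ$. Differentiation gives $\var(s\mid y,w)=r+r^2(\log g_r)''(y-w)$. Therefore $M(r)=r-r^2J(r)$, which is the stated formula for $T$. The conditional variance is constant only if $g_r$ is normal, and then $\epsilon$ is normal. Otherwise $1/T$ is strictly increasing, by Lemma~\ref{l1}. The inequality $1/J(r)\ge1/J(0)+r$ of \citet{Stam} and the Cram\'er--Rao inequality $1/J(r)\le\var(\epsilon)+r$ place $1/T$ between $1/J(0)$ and $\var(\epsilon)$. Both bounds are thus strict at the interior point $G(\tau)$.

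(c) We first show that $M(r)/r$ is nonincreasing. If $\epsilon$ is log-concave, the conditional law of $s$ given $(y,w)$ is a log-concave tilt of $N(w,r)$, so its variance is at most $r$ \citep{BL}. Then $M'(r)=\E[\var(s\mid y,w)^2]/r^2\le M(r)/r$. For the other case, note that $M(r)/r=\E\,\var(Z\mid Z+\epsilon/\sqrt r)$. If $\epsilon$ is self-decomposable, decreasing $r$ adds independent noise to this observation.

At a solution of \eqref{fp}, with $r=G(\tau)$,
\[
M(r)/r=1/(1+\tau r)=\E[1/(1+\tau D)].
\]
The left side is nondecreasing in $\tau$ and the right side is strictly decreasing. So there is at most one solution, and (a) provides one.
\end{proof}

The proof of Theorem~\ref{t1} rests on Lemmas \ref{l3}--\ref{l6}. Call a channel \emph{regular} if it has finitely many outputs and its probabilities $P(y\mid s)$ are Lipschitz in $s$ and bounded away from zero.

\begin{lemma}\label{l3}
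(a) For each regular channel there is a function $\omega$, with $\omega(0+)=0$, that has the following property. Let $\bs,\bs',W$ be jointly distributed with $n^{-1}\sum_i\E\min(1,|s_i-s_i'|)\le\alpha$, and let $\by,\by'$ be the outputs of $\bs,\bs'$. Then
\[
|H(\by\mid W)-H(\by'\mid W)|\le n\omega(\alpha),\qquad |I(\bs;\by\mid W)-I(\bs';\by'\mid W)|\le2n\omega(\alpha).
\]
(b) Given a channel with $I(s;y)<\infty$ and $\alpha>0$, there is a regular channel, with output $y'$, such that $|I(\bs;\by\mid W)-I(\bs;\by'\mid W)|\le\alpha n$ for all $n$ and all $W$, whenever $\bs\sim N(0,b\bI_n)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l3}]
(a) Couple the outputs so that the expected fraction of disagreements is at most $C\alpha$. Fano's inequality, applied to each coordinate, bounds $H(\by\mid\by')$ and $H(\by'\mid\by)$ by $n\omega(\alpha)$. This gives the first claim. Using it once more, with $(\bs,\bs')$ in place of $W$, gives the second.

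(b) Choose a finite quantization $[y]$ of $y$ with $I(s;y\mid[y])\le\alpha/2$. Then
\[
0\le I(\bs;\by\mid W)-I(\bs;[\by]\mid W)\le I(\bs,W;\by\mid[\by])=nI(s;y\mid[y]).
\]
Approximate the probabilities $P([y]\mid s)$ in $L^1(N(0,b))$ by those of a regular channel, and apply Fano's inequality as in (a).
\end{proof}

\begin{lemma}\label{l4}
Let $\bs=\bU(\theta+\Delta^{1/2}\xi)$, where $\bU$ is Haar orthogonal and $\xi\sim N(0,\bI_n)$ is independent of it. Here $\theta$ is a deterministic vector, and $\Delta$ is a deterministic diagonal matrix with uniformly bounded nonnegative entries. Suppose that the empirical law of these entries converges to the law of a variable $\tilde D$, and that $(\|\theta\|^2+\tr\Delta)/n\to b$. Then, for every regular channel,
\[
n^{-1}I(\bs;\by\mid\bU)\to\min_{\tau\ge0}\bigl\{\tfrac12\E\log(1+\tau\tilde D)+c(\tau)\bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l4}]
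By conditioning on $\det\bU$ and changing the sign of one coordinate, we may take $\bU$ to be Haar on $SO(n)$. The vector $\bs$ is spherically symmetric and $\|\bs\|^2/n\to b$. Hence $s_1$ has bounded moments and converges in law to $N(0,b)$. Regularity gives $\iota(r)\le\E\,\KL(P(\cdot\mid s)\|P(\cdot\mid w))\le Cr$. We can therefore fix $\bar\tau$ with $0\in\cA(\bar\tau)$. Then $c=0$ on $[\bar\tau,\infty)$, and the minimum may be restricted to $[0,\bar\tau]$.

Let $B=\{1,\dots,m\}$. Replace the outputs in $B$ by $\bz=\sqrt\tau\bs_B+\zeta$, with $\zeta$ standard normal. Let $\cG=\sigma(\bU,\by_{B^c},\bz)$, and put
\[
\Phi_n(1-m/n,\tau)=n^{-1}I(\bs;\by_{B^c},\bz\mid\bU),\quad
\hat\bs=\E[\bs_B\mid\cG],\quad \bC=\mathrm{cov}(\bs_B\mid\cG),\quad M_n=\E C_{11}.
\]
In Steps 1 and 2, $\tau$ ranges over a compact subinterval of $(0,\infty)$, and $m\ge\delta n$ for a fixed $\delta>0$. All bounds are uniform in such $m$.

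\emph{Step 1: the conditional variance concentrates.} We show that
\begin{equation}\label{conc}
\int\E|C_{11}-M_n|\,d\tau\to0 .
\end{equation}
By \eqref{immse}, $\int\E\|\bC\|_F^2\,d\tau\le Cn$. Rotating the coordinates in $B$ preserves the model, so the law of $\bC$ is invariant under conjugation by $SO(m)$. This gives $\E(C_{11}-\tr\bC/m)^2\le2\E\|\bC\|_F^2/m^2$. It remains to prove that $\tr\bC$ concentrates.

Let $\sigma=\bU(\theta+\Delta^{1/2}\xi')$, where $\xi'$ is an independent copy of $\xi$. Define $\Lambda(\tau)=\log\E_{\xi'}e^{\ell(\sigma)}$, where
\[
\ell(\sigma)=\sum_{i\notin B}\log P(y_i\mid\sigma_i)+\tau\bs_B^\tp\sigma_B+\sqrt\tau\zeta^\tp\sigma_B-\tfrac\tau2\|\sigma_B\|^2 .
\]
Then
\[
\Lambda'=\bs_B^\tp\hat\bs+\frac{\zeta^\tp\hat\bs}{2\sqrt\tau}-\tfrac12(\|\hat\bs\|^2+\tr\bC).
\]
We simplify this with three estimates. First, $\|\hat\bs\|^2+\tr\bC=\E[\|\bs_B\|^2\mid\cG]=mb+o(n)$ in $L^1$. Second, conditioning on $\cG$ gives
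\[
\E|(\bs_B-\hat\bs)^\tp\hat\bs|\le\E(\hat\bs^\tp\bC\hat\bs)^{1/2}\le(Cn\,\E\|\bC\|_F)^{1/2}.
\]
Third, the Jacobian of $\hat\bs$ in $\zeta$ is $\sqrt\tau\bC$, so two normal integrations by parts give
\[
\E(\zeta^\tp\hat\bs-\sqrt\tau\tr\bC)^2=\E\|\hat\bs\|^2+\tau\E\|\bC\|_F^2 .
\]
Together these imply
\begin{equation}\label{lam}
\int\E\bigl|\Lambda'-\tfrac12(mb-\tr\bC)\bigr|\,d\tau=o(n).
\end{equation}

We next show that $\var(\Lambda)\le Cn$. Changing one $y_i$ changes $\Lambda$ by at most $C$, so the variance given $(\bU,\xi,\zeta)$ is at most $Cn$. Consider the conditional mean $\sum_{\by}\prod_{i\notin B}P(y_i\mid s_i)\Lambda$. Its partial derivatives in $s_i$, $i\notin B$, are bounded, by the same bounded differences and the Lipschitz property of $P$. Its gradients in $\bs_B$ and $\zeta$ are conditional means of $\tau\hat\bs$ and $\sqrt\tau\hat\bs$. So its gradient in $(\xi,\zeta)$ has mean square $O(n)$, and its gradient in $\bU$ through $\bs$ has mean square $O(n^2)$. Its gradient in $\bU$ through $\sigma$ is bounded by a posterior mean of $\|\nabla\ell(\sigma)\|\,\|\sigma\|$. This also has mean square $O(n^2)$, because a posterior draw has the same unconditional law as $\bs$. The Poincar\'e constant is $1$ for the standard normal law and $O(1/n)$ for $SO(n)$ with the Frobenius metric \citep{Meckes}. The variance bound follows.

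Now $\Lambda''\ge-\|\zeta\|\|\hat\bs\|/(4\tau^{3/2})$ and $\E|\Lambda'|\le Cn$. Hence $\int\E|\Lambda''|\,d\tau\le Cn$. Apply the inequality
\[
|g'(\tau)|\le\frac{|g(\tau)|+|g(\tau+\alpha)|}{\alpha}+\int_\tau^{\tau+\alpha}|g''|
\]
to $g=\Lambda-\E\Lambda$ with $\alpha=n^{-1/4}$. It gives $\int\E|\Lambda'-\E\Lambda'|\,d\tau\le Cn^{3/4}$. With \eqref{lam}, this proves \eqref{conc}.

\emph{Step 2: the effect of exchanging one output.} Let $\cG^-$ be $\cG$ without $z_1$. By the chain rule and exchangeability, reducing $m$ by one changes $n\Phi_n$ by
\[
A_n=I(s_1;y_1\mid\cG^-)-I(s_1;z_1\mid\cG^-),
\]
which is bounded. Comparison with the best linear estimate gives $M_n\le h_\tau(\E s_1^2)$. Put $r_n=\min\{b,M_n/(1-\tau M_n)\}$. We claim that
\begin{equation}\label{swap}
\int\bigl|A_n-\iota(r_n)+\tfrac12\log(1+\tau r_n)\bigr|\,d\tau\to0 .
\end{equation}
By \eqref{conc}, it suffices to show that the integrand tends to zero along any sequence with $\tau_n\to\tau>0$, $M_n\to M_\infty$ and $\E|C_{11}-M_n|\to0$.

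Let $\pi_n$ be the conditional law of $s_1$ given $\cG^-$. Since $\E s_1^4$ is bounded, these random measures are tight in the quadratic Wasserstein space. Let $\pi$ be a subsequential limit in law. The variable $C_{11}$ is the variance of the measure proportional to $\exp\{-(z_1-\sqrt{\tau_n}x)^2/2\}\pi_n(dx)$, which is a continuous function of $(\pi_n,z_1,\tau_n)$. In the limit this variance equals $M_\infty$ almost surely. Given $\pi$, the limit of $z_1$ has a positive density, so the equality holds for every value of $z_1$. Thus the logarithm of the Laplace transform of $e^{-\tau x^2/2}\pi(dx)$ has constant second derivative $M_\infty$.

It follows that $\pi=N(w,r)$, with $w$ random and $r=M_\infty/(1-\tau M_\infty)$. Since $\E\pi=N(0,b)$, we have $r\le b$ and $w\sim N(0,b-r)$. Each term of $A_n$ is the mean of a functional of $\pi_n$ that is continuous in the Wasserstein metric and at most $C(1+\int x^2d\pi_n)$; see \citet{WV} for the normal channel. Hence $A_n\to\iota(r)-\frac12\log(1+\tau r)$, which proves \eqref{swap}.

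\emph{Step 3: the limiting equation.} Interpolate $\Phi_n(t,\tau)$ linearly in $t$. These functions are uniformly Lipschitz on $[0,1]\times[0,\bar\tau]$ and concave in $\tau$. Let $\Phi$ be a subsequential uniform limit. Derivatives of concave functions converge wherever the limit is differentiable. So \eqref{immse}, \eqref{swap} and dominated convergence give a function $r(t,\tau)\in[0,b]$ such that, outside a null set,
\[
\partial_\tau\Phi=\tfrac12(1-t)h_\tau(r),\qquad \partial_t\Phi=\iota(r)-\tfrac12\log(1+\tau r).
\]
Put $\Psi(t,\tau)=\Phi(t,\tau)+(1-t)c(\tau)$ and $V(t)=\min_{0\le\tau\le\bar\tau}\Psi(t,\tau)$. Then $V(0)$ is the minimum in the lemma, and $V(1)$ is the subsequential limit of $n^{-1}I(\bs;\by\mid\bU)$. We show that the Lipschitz function $V$ is constant.

Fix $t\in(0,1)$ and a minimizer $\tau_0$ of $\Psi(t,\cdot)$. Write $\cA(\tau_0)=[r_-,r_+]$. Let $\tilde r$ be a limit point of $r(t',\tau')$ as $(t',\tau')\to(t,\tau_0)$ outside the null set. If $\tau_0<\bar\tau$, then concavity, minimality and \eqref{dan} give
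\[
\tfrac12(1-t)h_{\tau_0}(\tilde r)\ge\partial_\tau^+\Phi(t,\tau_0)\ge\tfrac12(1-t)h_{\tau_0}(r_-).
\]
If $\tau_0=\bar\tau$, then $r_-=0$. In both cases $\tilde r\ge r_-$. In the same way, left derivatives give $\tilde r\le r_+$ when $\tau_0>0$, while $r_+=b$ when $\tau_0=0$. So $\tilde r\in\cA(\tau_0)$.

Consequently $\partial_t\Psi=\iota(r)-\frac12\log(1+\tau r)-c(\tau)$ tends to zero at $(t,\tau_0)$ outside the null set. Integrating in $t$ for almost every $\tau'$ and letting $\tau'\to\tau_0$, we obtain
\[
V(t')\le\Psi(t',\tau_0)=V(t)+o(|t'-t|)
\]
for $t'$ on either side of $t$. Therefore $V'(t)=0$ wherever the derivative exists.
\end{proof}

From here to the end of the proof of Theorem~\ref{t1}, $O$ is Haar distributed. Then $\bs\sim N(0,b\bI_n)$, and $(\bX,\bs)$ has the law of $(\bV\bX,\bV\bs)$ for every orthogonal $\bV$.

Partition $[0,C_1)$ into finitely many intervals $E_l=[x_l,x_{l+1})$ of length at most $\delta$, with $x_1=0$, and add the cell $[C_1,\infty)$. Let $\Pi_l$ and $\bP_l$ be the spectral projections of $\bK$ and $\bS$ on the cells. Let $\cT$ be the $\sigma$-field generated by the $\Pi_l$ and the eigenvalues of $\bK$. The next lemma shows that $\cT$ contains nearly all the information in $\bX$ about the responses.

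\begin{lemma}\label{l5}
Assume (i) and fix a regular channel. Then $\limsup_n n^{-1}\{H(\by\mid\cT)-H(\by\mid\bX)\}$ tends to zero as $\delta\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l5}]
\emph{Step 1: reduction to a bounded envelope dimension.} Split $[1/C_0,C_0]$ into at most $C/\alpha$ intervals of length at most $\alpha$. Let the columns of a new matrix $\Gamma$ be the normalized nonzero projections of $\beta$ on the corresponding spectral subspaces of $\Sigma$. Put $\bP=\Gamma\Gamma^\tp$ and $\Sigma'=\bP\Sigma\bP+(\bI-\bP)\Sigma(\bI-\bP)$. In the rest of this proof, $u$, $\Gamma$, $\Gamma_0$, $\Omega$ and $\Omega_0$ refer to this decomposition of $(\Sigma',\beta)$. Thus $u\le C/\alpha$, and the eigenvalues of $\Sigma'$ lie in $[1/C_0,C_0]$.

Each column of $(\bI-\bP)\Sigma\Gamma$ has norm at most $\alpha$, so $\|\Sigma-\Sigma'\|_F^2\le2u\alpha^2\le C\alpha$. Let $\pi$ be the posterior density of $\Gamma$ given $\bX$, with respect to the uniform law. Let $\pi'$ be the posterior density computed as if the covariance were $\Sigma'$. By the chain rule for divergences,
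\begin{equation}\label{kl}
\E\,\KL(\pi\|\pi')\le n\,\KL(N(0,\Sigma)\|N(0,\Sigma'))\le Cn\alpha .
\end{equation}

\emph{Step 2: approximate invariance of $\pi'$.} Integrating out $\Gamma_0$ gives
\[
\log\pi'(\Gamma)=\text{const}-\tfrac n2\tr(\Omega^{-1}\Gamma^\tp\bS\Gamma)+n\Theta(\chi).
\]
Here $\chi$ lists, in decreasing order, the eigenvalues of the compression of $\bS$ to the orthogonal complement of $\Gamma$, and
\[
\Theta(\chi)=n^{-1}\log\E_{\bV}\exp\bigl\{-\tfrac n2\tr(\bV\Omega_0^{-1}\bV^\tp\mathrm{diag}(\chi))\bigr\}
\]
with $\bV$ Haar orthogonal. The function $\Theta$ is symmetric and convex, and its partial derivatives lie in $[-C_0/2,0]$. At a decreasing vector, these derivatives are therefore ordered in the same way as the coordinates. Summation by parts along the segment between two decreasing vectors gives
\[
|\Theta(\chi)-\Theta(\chi')|\le C_0\max_j\Bigl|\sum_{i\le j}(\chi_i-\chi'_i)\Bigr|.
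\]
Let $N(x)=\#\{i:\chi_i>x\}$, and define $N'$ in the same way from $\chi'$. Since $\sum_{i\le j}\chi_i=\min_{t\ge0}\{jt+\int_t^\infty N\}$,
\begin{equation}\label{kyfan}
|\Theta(\chi)-\Theta(\chi')|\le C_0\sup_{t\ge0}\Bigl|\int_t^\infty(N-N')\,dx\Bigr|.
\end{equation}

Let $\chi'$ correspond to $\mathbf Q\Gamma$, where $\mathbf Q$ is orthogonal and commutes with every $\bP_l$. Cauchy interlacing gives $|N-N'|\le u$. Hence $|\log\pi'(\Gamma)-\log\pi'(\mathbf Q\Gamma)|\le Cnu\|\bS\|$ always.

Suppose now that $\|\bS\|<C_1$. Then $\|\mathbf Q^\tp\bS^j\mathbf Q-\bS^j\|\le2jC_1^{j-1}\delta$. Also,
\[
\sum_i\chi_i^j-\tr\bS^j=\tr\{(\bS-\Gamma\Gamma^\tp\bS)^j\}-\tr\bS^j
\]
is a polynomial in the entries of $\Gamma^\tp\bS^i\Gamma$, $i\le j$, and this polynomial depends only on $j$ and $u$. Therefore $|\int x^{j-1}(N-N')\,dx|\le C_{j,u}\delta$ for every $j\ge1$. For any $\alpha'>0$ there is a finite set of polynomials that approximates every indicator $1_{[t,C_1]}$ to within $\alpha'$ in $L^1[0,C_1]$. So the supremum in \eqref{kyfan} is at most $u\alpha'+C_{\alpha',u}\delta$. The term $\tr(\Omega^{-1}\Gamma^\tp\bS\Gamma)$ changes by at most $Cu\delta$. We conclude that
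\[
|\log\pi'(\Gamma)-\log\pi'(\mathbf Q\Gamma)|\le n\omega_u(\delta),\qquad\omega_u(0+)=0,
\]
uniformly in $\Gamma$ and $\mathbf Q$. Let $\pi''$ be the Haar average of $\pi'(\mathbf Q\,\cdot)$ over all such $\mathbf Q$. Using \eqref{kl}, and the cruder bound on the event $\|\bS\|\ge C_1$, we get
\begin{equation}\label{kl2}
\E\,\KL(\pi\|\pi'')\le n\{C\alpha+\omega_u(\delta)+o(1)\}.
\end{equation}

\emph{Step 3: conclusion.} Obtain $\bar\bX$ from $\bX$ by replacing each singular value $\sqrt{nx}$, $x\in E_l$, with $\sqrt{nx_l}$. Let $\bar\bs=\bar\bX\beta$, with output $\bar\by$. If $\|\bS\|<C_1$, then $\|\bs-\bar\bs\|^2\le n\delta\|\beta\|^2$.

The matrix $\bar\bX$ vanishes on the range of $\bP_1$. For $l\ge2$ it is $\sqrt{nx_l}$ times an isometry from the range of $\bP_l$ onto that of $\Pi_l$. If $\Gamma$ is drawn from $\pi''$, the vectors $\Pi_l\bar\bs$ therefore have independent uniform directions, independent of their norms. Since $\pi'$ is an equivariant function of $\bS$, the law of these norms depends only on the eigenvalues. Thus the law of $\bar\bs$ under $\pi''$ is $\cT$-measurable. The variational formula for mutual information and data processing now give
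\[
H(\bar\by\mid\cT)-H(\bar\by\mid\bX)\le I(\bar\bs;\bX\mid\cT)\le\E\,\KL(\pi\|\pi'').
\]
Apply \eqref{kl2} and Lemma~\ref{l3}(a). Then let $\delta\to0$, and finally $\alpha\to0$.
\end{proof}

\begin{lemma}\label{l6}
Under (i) and (ii), $n^{-1}I(\bs;\by\mid\bX)\to\min Q$ for every channel with $I(s;y)<\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l6}]
Lemma~\ref{l3}(b) approximates the left side. With $n=1$ and $W=w$, it also approximates $\iota$ uniformly, and hence $Q$. So we may assume that the channel is regular.

Use nested partitions, with $\delta\to0$, whose positive endpoints are not atoms of $\mu+\nu$. Fix one of them. Let $\Pi_*$ be the sum of the $\Pi_l$ with $\mu(E_l)=0$; its rank is $o_P(n)$. For the other cells, put $d_l=\nu(E_l)/\mu(E_l)$.

By rotation invariance, given $\cT$ the vectors $\Pi_l\bs$ have independent uniform directions, independent of their norms. We can thus construct $\xi\sim N(0,\bI_n)$, independent of $(\cT,\Pi_*\bs)$, such that $\Pi_l\xi$ has the direction of $\Pi_l\bs$ whenever $\mu(E_l)>0$ and $\Pi_l\bs\ne0$. Put
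\[
\bs'=\Pi_*\bs+\sum_{l:\,\mu(E_l)>0}\sqrt{d_l}\,\Pi_l\xi ,
\]
with output $\by'$. Lemma~\ref{l2} gives $\|\bs-\bs'\|=o_P(\sqrt n)$. By Lemma~\ref{l3}(a), $I(\bs;\by\mid\cT)=I(\bs';\by'\mid\cT)+o(n)$.

Conditioning also on $\Pi_*\bs$ changes $H(\by'\mid\cT)$ by only $o(n)$. Indeed, with probability tending to one, $\Pi_*\bs$ lies in a $\cT$-measurable ball of radius $\sqrt{2bn}$ and dimension $o(n)$. For any $\alpha>0$ this ball has an $\alpha\sqrt n$-net of size $e^{o(n)}$. In $\bs'$, replace $\Pi_*\bs$ by the nearest net point, or by zero on the exceptional event. For the modified input, the two conditional entropies differ by at most the logarithm of the number of possible values, which is $o(n)$. Now use Lemma~\ref{l3}(a) and let $\alpha\to0$.

Given $(\cT,\Pi_*\bs)$, the vector $\bs'$ is normal with mean $\Pi_*\bs$ and covariance $\sum d_l\Pi_l$. Given the eigenvalues of $\bK$ and $\|\Pi_*\bs\|$, this mean and covariance have the law of $(\bU\theta,\bU\Delta\bU^\tp)$ in Lemma~\ref{l4}. The hypotheses of that lemma hold in probability, with $\tilde D=d_l$ with probability $\mu(E_l)$. Passing to almost surely convergent subsequences and using bounded convergence, we obtain
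\[
n^{-1}I(\bs;\by\mid\cT)\to\min_{0\le\tau\le\bar\tau}\bigl\{\tfrac12\E\log(1+\tau\tilde D)+c(\tau)\bigr\}.
\]
As the partition is refined, the step function with values $d_l$ converges $\mu$-almost everywhere to $d$, by the differentiation theorem for measures. Since $\E\tilde D\le b$, it follows that $\E\log(1+\tau\tilde D)\to\E\log(1+\tau D)$ uniformly on $[0,\bar\tau]$. Lemma~\ref{l5} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The posterior mean of $s_0=\bx_0^\tp\beta$ under the Haar prior is unchanged when all predictors are rotated together. Its risk is therefore constant in $O$, and
\[
\cR_n=\E\,\var(s_0\mid\bx_0,\bX,\by).
\]

\emph{Step 1: an auxiliary experiment.} Take $N$ observations, with $p/N\to\gamma'$. Put each of them in an observed set $B$, independently, with probability $\delta$. For $i\in B$, replace $y_i$ by $z_i=\sqrt\kappa s_i+\zeta_i$, where $\kappa>0$. This defines a channel whose information function is
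\[
(1-\delta)\iota(r)+\tfrac\delta2\log(1+\kappa r).
\]
Let $Q_{\delta,\kappa}$ and $G_{\gamma'}$ be the corresponding functions \eqref{Q} and \eqref{G}. Let $M_N$ be the Bayes risk for $s_i$ given that $i\in B$. By \eqref{immse}, the information per observation is concave in $\kappa$, with derivative $\delta M_N/2$. By Lemma~\ref{l6}, it converges to $\min Q_{\delta,\kappa}$.

Exclude the countably many $\kappa$ at which this limit is not differentiable. Also exclude the countably many values that $T$ takes on an interval. Then the maximizer in \eqref{Q} is unique for the new channel. Otherwise Lemma~\ref{l1} would make its conditional variance constant for an interval of values of $r$. The two types of output would then give $M(r)=h_\kappa(r)$, that is, $T(r)=\kappa$, on that interval.

Let $\tau_\delta$ minimize $Q_{\delta,\kappa}$. The proof of Proposition~\ref{p1}(a) shows that the maximizer at $\tau_\delta$ is $G_{\gamma'}(\tau_\delta)$. As a function of $\kappa'$, $Q_{\delta,\kappa'}(\tau_\delta)$ lies above $\min Q_{\delta,\kappa'}$ and touches it at $\kappa'=\kappa$. The two derivatives at $\kappa$ therefore agree, and Danskin's rule gives
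\begin{equation}\label{MN}
M_N\to h_\kappa(G_{\gamma'}(\tau_\delta)).
\end{equation}

Let $\delta\to0$ along a sequence, with $\gamma'\to\gamma$, and fix $\kappa$ outside all the excluded sets. By Lemma~\ref{l2}, $Q_{\delta,\kappa}\to Q$ locally uniformly on $[0,\infty)$, and $G_{\gamma'}\to G$ locally uniformly on $(0,\infty)$. The $\tau_\delta$ stay bounded, because the first term of $Q_{\delta,\kappa}$ is increasing with an unbounded limit and the second is nonnegative. So all limit points of $\tau_\delta$ minimize $Q$, and all limit points of $G_{\gamma'}(\tau_\delta)$ lie in $[G(\tau_+),G(\tau_-)]$.

\emph{Step 2: the lower bound.} Take $N=\lceil n/(1-2\delta)\rceil$. With probability tending to one, at least $n$ observations keep their responses. Thus $M_N\le\cR_n+o(1)$. Use \eqref{MN}, and let $\delta\to0$ and then $\kappa\to0$. This gives $\liminf\cR_n\ge G(\tau_+)$.

\emph{Step 3: the upper bound.} Take $N=n+1$, with the new point among those whose response is replaced. From now on, $B$ denotes the other replaced points, and $m=|B|$. By \eqref{immse}, discarding $z_0$ raises the Bayes risk for $s_0$ by at most $3b^2\kappa$. Let $\hat s$ be the resulting posterior mean, clipped to $[-A,A]$. Its risk is at most $M_N+3b^2\kappa+\varepsilon_A$, where $\varepsilon_A\to0$ as $A\to\infty$, uniformly in the other parameters.

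The rule $\hat s$ uses $\bz_B$, which we now imitate with the real responses. Write $\psi(y_i)=\alpha s_i+w_i$ with $\alpha=\E[s\psi(y)]/b>0$, so that $\E s_iw_i=0$. Put $v=\E w_i^2$. For small $\kappa$, choose $\sigma$ so that $\kappa=\alpha^2/(v+\sigma^2)$. Up to the factor $(v+\sigma^2)^{-1/2}$, the imitation and the genuine $\bz_B$ are
\[
\psi(\by_B)+\sigma\zeta=\alpha\bs_B+\bw+\sigma\zeta
\qquad\text{and}\qquad
\alpha\bs_B+\bw'+\sigma\zeta,
\]
where $\bw'\sim N(0,v\bI_m)$ and $\zeta\sim N(0,\bI_m)$ are independent of each other and of the data.

The rule $\hat s$ is invariant under $(\bX_B,\bz_B)\mapsto(\bV\bX_B,\bV\bz_B)$ for orthogonal $\bV$. Condition on $O$, $\bs_B$, $\bx_0$ and the observations outside $B$. Then $\bX_B$ is independent of either version of $\bz_B$, and its law is invariant under every $\bV$ that fixes $\bs_B$. So the law of $(\hat s,s_0)$ depends on $\bz_B$ only through its component along $\bs_B$ and the norm of its orthogonal component.

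Given $(\bs_B,\bw,\bw')$, these two statistics are independent. The first is normal with variance $\sigma^2$. The square of the second is $\sigma^2$ times a noncentral $\chi^2_{m-1}$ variable. A noncentral $\chi^2$ law is a Poisson mixture of central ones, and the total variation distance between $\chi^2_j$ and $\chi^2_{j+2}$ is $\frac12\E|\chi_j^2/j-1|\le j^{-1/2}$. Hence the total variation distance between the two versions of the statistics is at most
\[
\frac{|\bs_B^\tp(\bw-\bw')|}{\sigma\|\bs_B\|}+\frac{\bigl|\|\bw_\perp\|^2-\|\bw'_\perp\|^2\bigr|}{\sigma^2\sqrt{m-1}},
\]
where $\perp$ denotes the component orthogonal to $\bs_B$. By the central limit theorem this is $O_P(1)(\sigma^{-1}+\sigma^{-2})$, with an $O_P(1)$ term whose law depends only on $m$.

Thus the two laws of $(\hat s,s_0)$ are within total variation distance $\varepsilon(\kappa)+o(1)$. Here $\varepsilon(\kappa)$ does not depend on $\delta$ and tends to zero with $\kappa$. Since $\hat s$ is bounded and $s_0$ is normal, the Cauchy--Schwarz inequality gives
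\[
\cR_n\le M_N+3b^2\kappa+\varepsilon_A+C_A\sqrt{\varepsilon(\kappa)}+o(1).
\]
Use \eqref{MN}, and let $\delta\to0$, then $\kappa\to0$, then $A\to\infty$. This gives $\limsup\cR_n\le G(\tau_-)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The quadratic forms in \eqref{se1} and \eqref{se2} are positive definite, because $\epsilon+\sqrt rZ$ has a positive density for $r>0$ and $\nu$ has infinite support. So the minimizers $\bar\phi_t$ and $\bar a_t$ are unique. Integration by parts and the Cauchy--Schwarz inequality give $v_t\ge1/T(r_t)>0$. Also $0<r_{t+1}\le b$, since $a\equiv1$ is feasible.

(a) \emph{Step 1: the iterates.} We use the conditioning method of \citet{Bolt}, in the form for Haar matrices of \citet{RSF}. Write $\bX=\bU\tilde\bX$, where $\tilde\bX$ has the law of $\bX$ and $\bU$ is an independent Haar orthogonal matrix. Put $\tilde\bK=\tilde\bX\tilde\bX^\tp/n$ and $\theta=\tilde\bX\beta$. Let $\bp^t=\bs-\bff^t$ and $\bw^t=\tilde\by^t-\bs$. With $\epsilon$ now denoting the vector of errors, the algorithm reads
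\[
\bp^0=\bU\theta,\qquad \bw^t=\phi_t(\epsilon+\bp^t)-\bp^t,\qquad
\bp^{t+1}=\bU\bigl[a_t(\tilde\bK)\theta+\{a_t(\tilde\bK)-\bI\}\bU^\tp\bw^t\bigr].
\]
Write $\simeq$ when two vectors differ by $o_P(\sqrt n)$ in norm. We claim that there are independent standard normal vectors $\bg_j$ and $\bg'_j$, independent of $(\tilde\bX,\epsilon)$, such that
\begin{equation}\label{claim}
\bp^t\simeq\bar\bp^t\sim N(0,r_t\bI),\qquad \bU^\tp\bw^t\simeq\bar\bz^t\sim N(0,v_t\bI).
\end{equation}
Here $\bar\bp^t$ is a fixed linear combination of the $\bg_j$, and $\bar\bz^t$ is one of the $\bg'_j$. We also claim that the coefficients of $\phi_t$ and $a_t$ converge in probability to those of $\bar\phi_t$ and $\bar a_t$.

To prove this, we reveal $\bU$ one vector at a time. Suppose that its action is known on a subspace of bounded dimension. Conditionally, it is a Haar isometry from the complement of that subspace to the complement of its image. Let $\be$ be a known vector with $\|\be\|^2/n\to1$ whose projection on the subspace is $o_P(\sqrt n)$. Then $\bU\be\simeq\bg$ for a new standard normal vector $\bg$, and after $\bg$ is revealed the same description holds for the enlarged subspace. The corresponding statement holds for $\bU^\tp$.

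We apply this to the vectors
\[
\bar\bu^0=\theta,\qquad \bar\bw^t=\bar\phi_t(\epsilon+\bar\bp^t)-\bar\bp^t,\qquad
\bar\bu^{t+1}=\bar a_t(\tilde\bK)\theta+\{\bar a_t(\tilde\bK)-\bI\}\bar\bz^t,
\]
in the order $\bar\bu^0,\bar\bw^0,\bar\bu^1,\dots$. Inductively, the revealed relations are $\bU\be_j\simeq\bg_j$ and $\bU^\tp\be'_j\simeq\bg'_j$. The $\be_j$ are fixed linear combinations of the vectors $\bar\bu$, and the $\be'_j$ of the vectors $\bar\bw$. After division by $\sqrt n$, each of the families $\{\be_j,\bg'_j\}$ and $\{\be'_j,\bg_j\}$ is asymptotically orthonormal. The induction starts with $\be_0=\theta/\sqrt b$.

Suppose that the first part of \eqref{claim} holds at $t$. The empirical law of the residuals then converges to the continuous law of $\epsilon+\sqrt{r_t}Z$. Hence $\phi_t\to\bar\phi_t$ and $\bw^t\simeq\bar\bw^t$. By the law of large numbers, the normalized inner products of $\bar\bw^0,\dots,\bar\bw^t$ converge to constants. Stein's identity and $\E\bar\phi_t'=1$ give
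\[
\bg_j^\tp\bar\bw^t/n\to0\ \text{ for all }j,\qquad \|\bar\bw^t\|^2/n\to v_t .
\]
Subtract from $\bar\bw^t$ its limiting components along the $\be'_j$. The remainder is either $o_P(\sqrt n)$, or it can be normalized to a new vector $\be'$, and we then reveal $\bU^\tp\be'$. This gives the second part of \eqref{claim}.

Next, $\bU^\tp\tilde\by^t\simeq\theta+\bar\bz^t$. By Lemma~\ref{l2}, every polynomial $a$ satisfies
\[
\|a(\bK)\tilde\by^t\|^2/n\to\int a^2\,d\nu+v_t\int a^2\,d\mu .
\]
When $\int a\,d\mu=1$, this is the objective in \eqref{se2} plus $v_t$. Hence $a_t\to\bar a_t$ and $\bp^{t+1}\simeq\bU\bar\bu^{t+1}$. The normalized inner products of $\bar\bu^0,\dots,\bar\bu^{t+1}$ converge to constants, and $\|\bar\bu^{t+1}\|^2/n\to r_{t+1}$. Since $\int(\bar a_t-1)\,d\mu=0$, we also have $(\bg'_j)^\tp\bar\bu^{t+1}/n\to0$ for all $j$. Orthogonalizing against the $\be_j$ as before proves the first part of \eqref{claim} at $t+1$.

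\emph{Step 2: the loss.} Write $a=\bar a_t$, $v=v_t$ and $q(x)=-\int\{a(x)-a(x')\}/(x-x')\,d\mu(x')$. By Step 1,
\[
\|\hat\beta^{t+1}-\tilde\beta\|=o_P(1),\qquad \tilde\beta=n^{-1}\tilde\bX^\tp q(\tilde\bK)\check\by,\qquad \check\by=\tilde\bX\beta+\bar\bz^t .
\]
The pair $(\tilde\bX,\check\by)$ is a sample from the regression with $N(0,v)$ errors. Add a new observation $(\bx_0,\check y_0)$ from that regression. Let $\bK^+$ be the enlarged Gram matrix, still divided by $n$, and let $\check\by^+$ be the enlarged response. Let $\mu_0$ be the spectral measure of $\bK^+$ at the new coordinate, and put $\mathbf k=\tilde\bX\bx_0/n$.

By block inversion, the off-diagonal part of the new row of $(z-\bK^+)^{-1}$ is its diagonal entry times $\mathbf k^\tp(z-\tilde\bK)^{-1}$. Cauchy's integral formula then gives
\[
\{a(\bK^+)\check\by^+\}_0=\check y_0\int a\,d\mu_0-\mathbf k^\tp q_0(\tilde\bK)\check\by,
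\]
where $q_0$ is defined like $q$, with $\mu_0$ in place of $\mu$. By rotation invariance, the moments of $\mu_0$ converge to those of $\mu$ in $L^4$. Each $\mathbf k^\tp\tilde\bK^j\check\by$ is bounded in $L^4$. So the right side is $\check y_0-\bx_0^\tp\tilde\beta+o(1)$ in $L^2$. By exchangeability, the mean square of the left side is
\[
\frac{\E\|a(\bK^+)\check\by^+\|^2}{n+1}\to\int a^2\,d\nu+v\int a^2\,d\mu=r_{t+1}+v .
\]
Hence $\E(\tilde\beta-\beta)^\tp\Sigma(\tilde\beta-\beta)\to r_{t+1}$. The gradient of this loss in the underlying standard normal variables is at most $n^{-1/2}$ times a polynomial in $\|\tilde\bX\|/\sqrt n$ and $\|\bar\bz^t\|/\sqrt n$. By the Poincar\'e inequality its variance is $O(1/n)$. This proves (a).

(b) The spaces $\cS_L$ increase, and their union is dense in $L^2$ of the law of $\epsilon+\sqrt rZ$. On that space the functional $\phi\mapsto\E\phi'$ has squared norm $J(r)$. So the map $r_t\mapsto v_t$ in \eqref{se1} decreases to $1/J(r)-r=1/T(r)$.

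Likewise, polynomials are dense in $L^2(\nu+v\mu)$, and on that space the functional $a\mapsto\int a\,d\mu$ has squared norm $\E(D+v)^{-1}$. So the map $v_t\mapsto r_{t+1}$ in \eqref{se2} decreases to $\{\E(D+v)^{-1}\}^{-1}-v=G(1/v)$.

All these maps are continuous, so the convergence is locally uniform by Dini's theorem. As $L\to\infty$, the recursion therefore becomes $r_{t+1}=G(T(r_t))$ with $r_0=b$. The map $G\circ T$ is nondecreasing and bounded by $b$. So $r_t$ is nonincreasing, and it stays at or above $G(\tau)>0$ for every solution $\tau$ of \eqref{fp}. Let $r_\infty$ be its limit. Then $T(r_\infty)$ solves \eqref{fp} and is at most every other solution. Thus $T(r_\infty)=\tau^\circ$ and $r_\infty=G(\tau^\circ)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By Proposition~\ref{p1}(a) and (c), $\tau_-=\tau_+=\tau^\circ$. Apply Theorems \ref{t1} and \ref{t2}.
\end{proof}

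\begin{proof}[Proof of Corollary \ref{c2}]
The risk of a linear estimator is unchanged if the errors are replaced by $N(0,\sigma^2)$ errors. For those errors, Theorem~\ref{t1} gives the limit $G(1/\sigma^2)$. If $\epsilon$ is not normal, then $\tau_->1/\sigma^2$ by Proposition~\ref{p1}(b). Finally, $G$ is strictly decreasing when $D$ is not constant.
\end{proof}

\end{document}
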